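# Efficient No-Regret Learning in Partially-Informed Auctions Requires Log-Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

In a partially-informed auction, a buyer sees only an $\ell$-bit SimHash of an item's $d$ features before deciding whether to pay a posted price. When the item distribution is known, Guo, Jordan and Vitercik (2022) obtain regret $\tilde O(\sqrt{Td\ell})$ over $T$ rounds, and they assume log-concavity to make their algorithm efficient. We show that for i.i.d. features this assumption cannot be weakened at all. Fix *any* distribution $\mu$ on $[0,1]$ that is not log-concave. If learning parity with noise (LPN) is hard, there are SimHash masks under which the oracle buyer earns almost the full-information surplus, while every polynomial-time buyer earns almost nothing. This holds even if the price is constant, the item's value is its first feature, and the buyer is told the mask. Under LPN, efficient no-regret learning with i.i.d. features is therefore possible if and only if their distribution is log-concave.

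## 1 Introduction

Advertising platforms can protect their users by showing advertisers only a hash of each user's features. One proposal (Epasto et al., 2021) uses SimHash (Charikar, 2002), which reports the signs of several linear forms. Guo et al. (2022) model the advertiser's task as online learning. Their benchmark is an oracle who buys whenever the item's expected value, given its hash, exceeds the price.

A buyer who wants to match this oracle must learn the mask and then compute a conditional expectation. The first step is a linear program. For the second, Guo et al. assume log-concavity and apply the integration algorithm of Lovász and Vempala (2006).

This assumption could be an artifact of the method. The buyer needs only additive accuracy, and only on typical hashes, so worst-case hardness of integration does not apply. The features might also be independent, each with a smooth and almost uniform density. We therefore ask: **for which feature distributions can a computationally bounded buyer have low regret?**

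### 1.1 Our results

We answer this question for every distribution $\mu$ on $[0,1]$, with items drawn from $\mu^{\otimes d}$. Let $V\sim\mu$ and $\bar\mu=\mathbb EV$. Then $\Gamma_\mu=\mathbb E(V-\bar\mu)^+$ is the per-round utility of a buyer who sees his value $V$ and faces the price $\bar\mu$.

1. Suppose $\mu$ is not log-concave, and let $\varepsilon>0$. Under LPN, we construct a distribution over masks on which every polynomial-time buyer has regret at least $(\Gamma_\mu-\varepsilon)T$ (Theorem 4.4). The constant is optimal for these instances, since never buying has regret at most $\Gamma_\mu T$.
2. It follows that polynomial time and regret $\mathrm{poly}(d,\ell)\,T^{1-\Omega(1)}$ are jointly achievable exactly when $\mu$ is log-concave (Corollary 4.5).

| Feature distribution | Running time | Regret | Source |
|---|---|---|---|
| Any | Unrestricted | $\tilde O(\sqrt{Td\ell})$ | Guo et al.; Appendix A |
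| Any (stochastic prices) | $\mathrm{poly}(2^\ell,T)$ | $\tilde O(\sqrt{2^\ell T})$ | Guo et al. |
| Log-concave | Polynomial | $\tilde O(\sqrt{Td\ell})$ | Guo et al.; Proposition 2.3 |
| **Not log-concave** | Polynomial | $\ge(\Gamma_\mu-\varepsilon)T$ | **Theorem 4.4** |

*Table 1: Regret with i.i.d. features. The last row assumes LPN, with $T$ any polynomial in $d$.*

The proof has three steps. First, we amplify any failure of log-concavity into a rare event on which a linear form is nearly a fair bit, and we add hyperplanes that disclose the form unless this event occurs. Second, we sum many such forms to build gates that reveal parities of hidden bits and occasionally leak more. Third, we wire the gates into a leak-resistant network that encrypts the item's value.

### 1.2 Related work

**Partially-informed auctions.** The model and the upper bounds in Table 1 are due to Guo et al. (2022). We know of no earlier computational lower bound in this model.

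**Hardness of Bayesian inference.** The closest result is by Gupta et al. (2024), who show that posterior sampling from noisy linear measurements is hard on average if one-way functions exist. Their prior is built to encode the one-way function. Bruna and Han (2024) observe that posteriors under the uniform Boolean prior are Ising models, which are hard to sample in the worst case, and they extend this to very narrow Gaussian smoothings of that prior. With random measurements, message passing is known to be suboptimal for particular i.i.d. priors (Barbier et al., 2019). In our result the prior is a prescribed product measure, the observation is typical, and even weak estimation of one coordinate is hard. We know of no earlier average-case result that covers every non-log-concave marginal.

**Techniques.** Hiding information in the phase of a periodic density appears in Bruna et al. (2021) and Gupta et al. (2024). Sparse encodings of noisy linear codes appear in Applebaum et al. (2009). Secret sharing against random leakage goes back to Ishai et al. (2003) and Ajtai (2011). Our layered network and its percolation analysis follow ideas from repeated syndrome measurement in quantum codes (Dennis et al., 2002; Kovalev and Pryadko, 2013). The main new ingredient is Section 3, which realizes such networks with one layer of halfspaces over an arbitrary non-log-concave marginal.

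## 2 Preliminaries

### 2.1 Setup

Fix a Borel probability measure $\mu$ on $[0,1]$. The buyer knows $\mu$ and his valuation $v^*:[0,1]^d\to[0,1]$, which is affine with rational coefficients. The seller has a matrix $W$ with rows $\mathbf w_1,\dots,\mathbf w_\ell$. The *label* of an item $\mathbf x$ is
$$h_W(\mathbf x)=\big(\mathbb I(\mathbf w_j\cdot\mathbf x\ge0)\big)_{j\le\ell}.$$

> **Model 1** (Guo et al., 2022). In each round $t=1,\dots,T$:
> 1. The seller chooses a price function $p_t:\{0,1\}^\ell\to[0,1]$.
> 2. An item $\mathbf x_t\sim\mu^{\otimes d}$ is drawn. The buyer sees its label and the price of that label.
> 3. The buyer chooses $b_t\in\{0,1\}$ and earns $b_t\big(v^*(\mathbf x_t)-p_t(h_W(\mathbf x_t))\big)$.
> 4. If $b_t=1$, the buyer sees $\mathbf x_t$.

A probability measure on $\mathbb R$ is *log-concave* if it is a point mass or has a log-concave density. Weak limits of log-concave probability measures are log-concave (Borell, 1974).

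**Example 2.1.** The uniform distribution on $[0,1]$ is log-concave. A fair bit, the $\mathrm{Beta}(0.99,1)$ distribution and the density $1+10^{-6}\cos(2\pi x)$ are not, so our lower bound applies to all three.

### 2.2 Regret and efficient buyers

The oracle knows $W$ and buys when $\mathbb E[v^*(\mathbf x)\mid h_W(\mathbf x)]$ exceeds the price. This is the best rule that depends only on the label. The regret $R_T$ is the oracle's expected total utility minus the buyer's.

A *buyer of size $S$* is a randomized Boolean circuit with at most $S$ gates and inputs that plays all $T$ rounds. It reads real numbers through their binary digits, and it may depend arbitrarily on $\mu,d,\ell,T$ and $v^*$. Polynomial-time algorithms give polynomial-size buyers. A buyer is *informed* if he also receives $W$ and all past items, bought or not.

**Definition 2.2.** The measure $\mu$ is *tractable* if, for some $c>0$, there are buyers with $R_T\le\mathrm{poly}(d,\ell)\,T^{1-c}$ for all masks, valuations and prices, whose size is polynomial in $d,\ell,T$ and the bit length of $v^*$.

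The next proposition is essentially due to Guo et al. Appendix A proves it in our computational model.

**Proposition 2.3.** *Every log-concave $\mu$ is tractable, with $R_T=\tilde O(\sqrt{Td\ell})$.*

For $\tau\in(0,1/2)$ and an integer $\Lambda\ge2$, let $H'$ be uniform in $\mathbb F_2^{(\Lambda-1)n\times\Lambda n}$ and let $\mathbf e\sim\mathrm{Bern}(\tau)^{\Lambda n}$. Write $\mathrm{Adv}_{n,\Lambda,\tau}(S)$ for the largest advantage with which a circuit of size $S$ distinguishes $(H',H'\mathbf e)$ from $(H',\mathbf q)$, where $\mathbf q$ is uniform and independent of $H'$.

**Assumption 2.4 (LPN).** There is $\tau\in(0,1/2)$ such that $\mathrm{Adv}_{n,\Lambda,\tau}(S(n))\to0$ for every $\Lambda\ge 2$ and every polynomial $S$.

This is the syndrome form of the standard LPN assumption (Blum et al., 1993; see also Fischer and Stern, 1996). We need it for only one constant noise rate and linearly many samples.

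## 3 Hiding Bits Behind a SimHash

From now on $\mu$ is not log-concave, and the item's value $V$ is its first feature. Nothing in this section uses Assumption 2.4.

### 3.1 Affine masks

It is convenient to allow Gaussian variables and constant terms. An *affine mask of size $P$*, for an integer $P$, consists of:

- at most $P$ independent variables, each with law $\mu$ or $N(0,1)$, the first being $V\sim\mu$;
- at most $P$ *tests* $\mathbb I(L\ge0)$, where each $L$ is an affine form in the variables.

All coefficients and constant terms must have absolute value at most $P$. Each form must also have a coefficient of absolute value at least $1/2$ on some Gaussian variable. The label is the list of test results.

**Lemma 3.1.** *For every affine mask of size $P$ with $\ell$ tests, there is an integer matrix $W$, with $\ell<d\le P^{O(1)}$ and entries of magnitude $P^{O(1)}$, such that the laws of $(V,\text{label})$ under the two masks are within total variation distance $O(1/P)$. Given $P$ and the list of variables, row $j$ of $W$ depends only on test $j$.*

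The proof replaces Gaussians and constants by normalized sums of features. It appears in Appendix B.

### 3.2 Blocks

Since log-concavity is preserved by weak limits, $\mu*N(0,\sigma_0^2)$ is not log-concave for some $\sigma_0\in(0,1]$. Its density $f$ is smooth and positive, so $(\log f)''(z_0)>0$ at some point $z_0$. Put
$$\bar f(t)=\int_{z_0+t}^{z_0+t+\delta}f(z)\,dz,\qquad\psi(t)=\log\bar f(t)+\log\bar f(-t).$$
As $\delta\to0$, the function $\bar f/\delta$ converges to $f(z_0+\cdot)$ locally in $C^2$. We can therefore fix $\delta>0$ and $t_0\in(0,1]$ so that the even function $\psi$ is strictly convex on $[-2t_0,2t_0]$.

A *block of width $k\ge2$* consists of a standard Gaussian $g$ and independent quantities $z_1^\pm,\dots,z_k^\pm$ with density $f$. Each $z_i^\pm$ is a $\mu$-variable plus $\sigma_0$ times a Gaussian variable. The block's *readout* is
$$R=\frac12+\frac g{2t_0}.$$
The block is *silent* if
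$$|g|\le t_0(1+1/k),\qquad z_i^+-g\in[z_0,z_0+\delta],\qquad z_i^-+g\in[z_0,z_0+\delta]\quad(i\le k).$$
We write these conditions as $4k+2$ affine inequalities $F\ge0$ and call each $F$ a *facet*. Every facet has coefficient $\pm1$ on $g$. Let $D(y)$ denote the distance from $y$ to $\{0,1\}$.

**Lemma 3.2.** *There are constants $c\in(0,1)$ and $C\ge1$, depending only on $\mu$, such that for all $k\ge2$:*

1. *A block is silent with probability $\eta\ge e^{-Ck}$.*
2. *$\mathbb E[e^{ckD(R)}\mid\text{silent}]\le C$.*
3. *The law of $R$ given silence is at least $c$ times the law of $\xi+U$, where $\xi$ is a fair bit and $U$ is independent and uniform on $[-\frac1{2k},\frac1{2k}]$.*

*Proof.* Given $g$ with $|g|\le t_0(1+1/k)$, the block is silent with probability $e^{k\psi(g)}$. On this range $\psi$ is bounded and the Gaussian density lies between two positive constants. This proves part 1.

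Let $\Psi(y)=\psi(t_0(2y-1))-\psi(t_0)$. Given silence, $R$ is supported on $[-\frac1{2k},1+\frac1{2k}]$, and its density is proportional to $e^{k\Psi(y)}$ times a factor between two positive constants.

We have $\Psi(0)=\Psi(1)=0$. Convexity gives $\Psi(y)\le-c_0D(y)$ on $[0,1]$, where $c_0=-2\Psi(1/2)>0$. Since $\Psi$ is Lipschitz, $|k\Psi(y)|=O(1)$ whenever $D(y)\le\frac1{2k}$. The integral of $e^{k\Psi}$ over the support is therefore $\Theta(1/k)$.

Hence the conditional density is $O(ke^{-c_0kD(y)})$ everywhere, which gives part 2. It is $\Omega(k)$ where $D(y)\le\frac1{2k}$, which gives part 3. ∎

### 3.3 Registers and gates

The mask is fixed in advance, so it cannot select the silent blocks. Instead, we add up many readouts and disclose those of the blocks that are not silent.

Fix constants $s>0$ and $\zeta\in(0,1/16)$, and let $n\to\infty$. For a large constant $C_1$ depending only on $\mu$, set
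$$\lambda=\lceil12\ln n\rceil,\qquad k=\lceil C_1\lambda/\zeta\rceil,\qquad M=\lceil2\lambda/(c\eta)\rceil.$$
Since $k=O(\log n)$, Lemma 3.2 gives $M=n^{O(1)}$. A *register* consists of $M$ fresh blocks of width $k$. Its *value* is the sum of their readouts.

A *network* has $O(n^2\log n)$ wires and gates. Each wire $i$ has its own register, with value $X_i$. Each gate has a set $\mathcal I$ of at most five input wires, a private register with value $X'$, a private standard Gaussian $G$, and parameters $\alpha\in\{0,1\}$ and $\sigma\in\{0,s\}$. Its output is
$$Y=\sum_{i\in\mathcal I}X_i+2X'+\alpha V+\sigma G.$$

Let $Q=n^{O(1)}$ be the larger of $n$ and the number of variables, and let $\Theta=Q^{-6}\mathbb Z\cap[-Q^3,Q^3]$. The network defines an affine mask with two kinds of tests.

- **Block tests.** For each block, each of its facets $F$ and each nonnegative $\theta\in\Theta$, test $F+\theta\ge0$ and $F+Q^{-4}(R+1)+\theta\ge0$.
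- **Gate tests.** For each gate and each $\theta\in\Theta$, test $Y\ge\theta$.

For large $n$ this is an affine mask of size $Q^{11}$. All tests of a silent block equal $1$, because then $F\ge0$ and $R+1>0$. The next two lemmas describe what the label reveals and what it hides. Their $o(1)$ terms are uniform over the choice of input sets.

**Lemma 3.3.** *Let $B_i$ be the number of silent blocks with $R>1/2$ in the register of wire $i$. With probability $1-o(1)$, simultaneously for all gates, the block tests and the gate's own tests determine*
$$\Big(\sum_{i\in\mathcal I}B_i+\alpha V+\sigma G\Big)\bmod2$$
*to within $8\zeta$ in $\mathbb R/2\mathbb Z$.*

*Proof.* There are at most $2Q$ facets, and each has density at most $1$. So with probability $1-O(1/Q)$, no facet lies in $[-Q^{-2},0)$ and every variable has magnitude at most $Q$. Assume this. Then every $Y$ is $O(Q^2)$, so the gate tests determine it to within $Q^{-6}$.

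The tests $F\ge0$ show which blocks are silent. Every other block has a facet $F<-Q^{-2}$. Since $F$ and $R$ are $O(Q)$, both $F$ and $F+Q^{-4}(R+1)$ lie in $[-Q^3,0)$. The block tests determine both to within $Q^{-6}$, and hence determine $R$ to within $2Q^{-2}$. In each register, the sum of the non-silent readouts is thus known to within $2/Q$.

Let $\Sigma$ be the sum of $D(R)$ over the silent blocks of a register. By Lemma 3.2,
$$\mathbb Ee^{ck\Sigma}\le(1+C\eta)^M\le e^{3C\lambda/c}.$$
For large $C_1$, Markov's inequality gives $\Pr[\Sigma>\zeta/2]\le e^{3C\lambda/c-cC_1\lambda/2}\le e^{-\lambda}$. By a union bound, with probability $1-o(1)$ every register's value is within $\zeta$ of a known number plus its integer count $B$.

Subtract these known numbers from $Y$. The private register contributes an even integer, and the total error is at most $5\zeta+2\zeta+Q^{-6}\le8\zeta$. ∎

**Lemma 3.4.** *The pair $(V,\text{label})$ is within total variation distance $o(1)$ of the output of an* ideal experiment *of the following form.*

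1. *Draw an environment $\omega$, whose law does not depend on the input sets. It marks each gate as* leaky *independently with probability $\beta=o(1)$.*
2. *Independently draw $V\sim\mu$, a fair bit $\xi_i$ for each wire, and a standard Gaussian $G$ for each gate. For each gate, put $t=\sum_{i\in\mathcal I}\xi_i+\alpha V$.*
3. *The block tests are a function of $\omega$. The tests of a leaky gate are a function of $(\omega,\mathcal I,t)$. The tests of any other gate are a function of $(\omega,\mathcal I,(t+\sigma G)\bmod2)$.*

*Proof.* By part 3 of Lemma 3.2, we can use extra randomness to mark some silent blocks as *live*. Each block is then live independently with probability $c\eta$, and a live block has $R=\xi+U$. A register has at least $2\lambda$ live blocks in expectation. By the Chernoff bound, it has fewer than $\lambda$ with probability at most $e^{-\lambda/4}\le n^{-3}$. Condition on every register having at least $\lambda$ live blocks, which costs $o(1)$ in total variation.

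Record the following in $\omega$:

- the status of every block, and the contents of the non-silent blocks;
- the readouts of the silent blocks that are not live;
- the variable $U$ of every live block;
- the bit $\xi$ of every live block, except the first live block of each wire's register and the first $\lambda$ of each private register.

This determines the block tests, and the unrecorded bits remain independent and fair. Each gate output equals a function of $(\omega,\mathcal I)$ plus $t+\sigma G+2Z$, where $t\in[0,6]$ and $Z\sim\mathrm{Bin}(\lambda,1/2)$ is private to the gate.

Let $\varrho$ be the mass function of $Z$. It is unimodal with maximum at most $\lambda^{-1/2}$, so $\sum_i|\varrho(i)-\varrho(i-1)|\le2\lambda^{-1/2}$. Hence
$$\nu_0(i)=\min_{|j|\le\lambda^{1/4}}\varrho(i-j)$$
has total mass at least $1-4\lambda^{-1/4}$. Let $Z'$ be an independent variable with law proportional to $\nu_0$.

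Write $t+\sigma G=\bar Y+2I$ with $\bar Y\in[0,2)$ and $I\in\mathbb Z$. If $\sigma=0$, then $|I|\le3$. If $\sigma=s$, then given $\bar Y=y$, the probability that $I=i$ is proportional to $e^{-(y+2i-t)^2/2s^2}$. In both cases $\Pr[|I|>\lambda^{1/4}\mid\bar Y]=o(1)$, uniformly in $t$ and $\bar Y$. The law of $I+Z$ given $\bar Y$ is therefore at least $(1-o(1))\nu_0$. So there is $\beta=o(1)$ such that, for all $t$ and $\sigma$,
$$\mathrm{law}(t+\sigma G+2Z)\ge(1-\beta)\,\mathrm{law}(\bar Y+2Z').$$

We can thus generate $t+\sigma G+2Z$ by tossing an independent coin. With probability $1-\beta$, we output $\bar Y+2Z'$. Otherwise we call the gate leaky and sample from the remaining part of the law, which depends only on $t$ and $\sigma$. Adding each gate's coin, $Z'$ and sampling randomness to $\omega$ gives the stated form. ∎

## 4 Hard Masking Functions

### 4.1 The construction

Fix $\tau\in(0,1/2)$ and a sufficiently small constant $0<\chi\le(1-2\tau)/4$. In this section, expressions $O(\chi^a)$ hide absolute constants. Define $s$ by $e^{-\pi^2s^2/2}=\chi$, and set
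$$\zeta=\chi^2,\quad J=\lceil\chi^{-3}\rceil,\quad\Lambda=\lceil16\chi^{-2}\rceil,\quad m=(\Lambda+1)n,\quad N=m+J.$$
The Fourier series of the density of $sG\bmod2$ is
$$\vartheta(y)=\frac12+\sum_{j\ge1}\chi^{j^2}\cos(\pi jy).\tag{1}$$
In particular, $|\vartheta-\frac12|\le2\chi$.

Let $H$ be uniform in $\mathbb F_2^{(m-2n)\times N}$. The network will hide a vector $\mathbf u\in\mathbb F_2^N$. It will reveal $H\mathbf u$, noisy copies of $u_1,\dots,u_m$, and encryptions of $V$ under the remaining $J$ bits.

We first express $H\mathbf u=0$ through sparse equations. Introduce *internal variables* $\mathsf c_{ij}$ for $j\le N$ and $\mathsf s_{ij}$ for $j<N$, where $1\le i\le m-2n$ and $j\ge1$. For all such $i$ and all $j\in[N]$, impose the *checks*
$$\mathsf c_{ij}+\mathsf c_{i-1,j}=0,\qquad\mathsf s_{ij}+\mathsf s_{i,j-1}+H_{ij}\mathsf c_{ij}=0,$$
with the conventions $\mathsf c_{0j}=u_j$ and $\mathsf s_{i0}=\mathsf s_{iN}=0$. Thus the $\mathsf c_{ij}$ are copies of $u_j$ and the $\mathsf s_{ij}$ are partial sums.

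Write this system over $\mathbb F_2$ as $A\mathbf z=E\mathbf u$, where $\mathbf z$ lists the internal variables. It has a solution $\mathbf z$ exactly when $H\mathbf u=0$. The bit $u_j$ occurs in a single check, which we call $\kappa_j$. We regard $\mathsf c_{ij}$ as belonging to its partial-sum check even when $H_{ij}=0$. Each check then contains at most three internal variables, and each internal variable belongs to at most three checks.

> **Construction 1.** Let $r=\lceil\ln n\rceil$.
> 1. *Wires.* Create wires $u_1,\dots,u_N$. Create a wire $z_v^a$ for each internal variable $v$ and each $1\le a\le r$. Create a wire $\rho_\kappa^a$ for each check $\kappa$ and each $1\le a<r$. Set $\boldsymbol\rho^0=0$ and $\boldsymbol\rho^r=E\mathbf u$.
> 2. *Parity gates* ($\alpha=\sigma=0$). For each check $\kappa$ and *layer* $a\in[r]$, the gate $(\kappa,a)$ has as inputs the wires that occur in $(A\mathbf z^a+\boldsymbol\rho^{a-1}+\boldsymbol\rho^a)_\kappa$.
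> 3. *Noise gates* ($\alpha=0$, $\sigma=s$). For each $j\le m$, one gate has the single input $u_j$.
> 4. *Value gates* ($\alpha=1$, $\sigma=s$). For each $j>m$, one gate has the single input $u_j$.
> 5. Apply Lemma 3.1 to the network's affine mask to obtain $W$.

Let $\mathcal W_n$ be the law of $W$. Each row of $W$ depends on at most one entry of $H$. The price is $\bar\mu$ in every round. All expectations below include the draw of $H$.

### 4.2 The oracle's utility

**Lemma 4.1.** *There is a function $\hat V\in[0,1]$ of $H$ and the label with $\mathbb E|\hat V-V|\le O(\chi^{1/4})+o(1)$. Hence the oracle earns at least $\Gamma_\mu-O(\chi^{1/4})-o(1)$ per round.*

*Proof.* By Lemma 3.1 we may work with the affine mask. In this proof, identify wire $i$ with the bit $B_i\bmod2$. These bits are independent of $H$. Failure of the estimates in Lemma 3.3 contributes $o(1)$.

*Recovering $H\mathbf u$.* Since $8\zeta<1/2$, rounding the estimates gives the value modulo 2 of every parity gate. Summing over layers gives $A(\sum_a\mathbf z^a)+E\mathbf u$. If two assignments agree on this vector, their difference solves the sparse system. So the vector determines $H\mathbf u$.

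*Recovering $\mathbf u$.* Round the estimate from noise gate $j$ to a bit $y_j$. This bit equals $u_j$ whenever the gate's noise $sG$ is at distance less than $\frac12-8\zeta$ from $2\mathbb Z$. These events are independent. By (1), each has probability
$$\tfrac12+\tfrac2\pi\chi-O(\chi^2)\ge\tfrac12+\tfrac\chi2.$$
So with probability $1-o(1)$, $\mathbf u$ belongs to the list of vectors whose first $m$ coordinates are within Hamming distance $(\frac12-\frac\chi4)m$ of $\mathbf y$. By Hoeffding's inequality, the list has size at most $2^Ne^{-\chi^2m/8}\le2^Ne^{-2n}$.

The pair $(\mathbf u,\mathbf y)$ is independent of $H$. Each other member of the list therefore has the same image under $H$ as $\mathbf u$ with probability $2^{-(m-2n)}$. By a union bound, such a member exists with probability at most $2^J(4/e^2)^n=o(1)$. Hence exhaustive search recovers $\mathbf u$ with probability $1-o(1)$.

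*Recovering $V$.* Subtracting $u_j$ from the estimate for each value gate gives $(V+sG_j)\bmod2$ to within $8\zeta$. Given $V$, the average
$$\frac1{J\chi}\sum_{j>m}\cos\big(\pi(V+sG_j)\big)$$
has mean $\cos(\pi V)$ and variance at most $1/(J\chi^2)\le\chi$. The reading errors change it by at most $8\pi\zeta/\chi=O(\chi)$. Clip the computed average to $[-1,1]$ and apply $\frac1\pi\arccos$ to obtain $\hat V$. Since $\arccos$ is $\frac12$-Hölder, the error bound follows.

Finally, buying when $\hat V>\bar\mu$ loses at most $|\hat V-V|$ relative to buying when $V>\bar\mu$. The oracle does at least as well. ∎

### 4.3 The utility of an efficient buyer

We now work in the ideal experiment of Lemma 3.4 and identify wire $i$ with the bit $\xi_i$. The *parity view* consists of the values modulo 2 of all parity gates, together with the input bits of all leaky parity gates. Given $\omega$ and $H$, it is a linear function of the wires, and it determines the tests of all parity gates.

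**Lemma 4.2.** *With probability $1-o(1)$ over $\omega$, there is a set $\mathcal E\subset[m]$ of size $n$, depending only on $\omega$, with the following properties.*

1. *No value gate is leaky, and every leaky noise gate has its index in $\mathcal E$.*
2. *For every $H$, the law of the parity view given $\mathbf u$ depends only on $(H\mathbf u,\mathbf u_{\mathcal E})$.*

*Proof.* A *site* is a pair $(v,a)$, where $v$ is an internal variable and $0\le a\le r$. The parity gate $(\kappa,a)$ *touches* the sites $(v,a-1)$ and $(v,a)$ for all $v\in\kappa$. Two parity gates are adjacent if they touch a common site. This graph does not depend on $H$ and has degree at most 30. The layers of adjacent gates differ by at most one.

Let $\mathcal C$ be the set of leaky parity gates that are joined to layer $r$ by a path of leaky parity gates. It includes the leaky gates of layer $r$. If a gate of layer $a$ lies in $\mathcal C$, it starts a self-avoiding path of $r-a+1$ leaky gates. This has probability at most $\beta(30\beta)^{r-a}$. Since $\beta=o(1)$ and $r\ge\ln n$, the probability that $\mathcal C$ meets layer 1 is at most $O(n^2)(30\beta)^{r-1}=o(1)$.

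Call $j\in[N]$ *exposed* if its noise or value gate is leaky, or if $(\kappa_j,a)\in\mathcal C$ for some $a$. For large $n$, each $j$ is exposed with probability at most $3\beta$. Since $N=O(n)$ and $J=O(1)$, with probability $1-o(1)$ at most $n$ indices are exposed and none exceeds $m$. Pad the exposed indices to a set $\mathcal E\subset[m]$ of size $n$. This gives property 1.

For property 2, assume that $\mathcal C$ misses layer 1. By linearity, it suffices to extend each $\mathbf u$ with $H\mathbf u=0$ and $\mathbf u_{\mathcal E}=0$ to an assignment of all wires whose parity view is zero. Adding that assignment is then a view-preserving bijection between the extensions of any $\mathbf u'$ and those of $\mathbf u'+\mathbf u$.

Choose $\mathbf z$ with $A\mathbf z=E\mathbf u$. Call a site *on* if it has $a=r$ or is touched by a gate of $\mathcal C$. Let $\phi_v^a=z_v$ if $(v,a)$ is on, and $\phi_v^a=0$ otherwise. Then $\boldsymbol\phi^0=0$ and $\boldsymbol\phi^r=\mathbf z$. Assign
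$$\mathbf z^a=\boldsymbol\phi^{a-1}+\boldsymbol\phi^a,\qquad\boldsymbol\rho^a=A\boldsymbol\phi^a.$$
This agrees with $\boldsymbol\rho^0=0$ and $\boldsymbol\rho^r=E\mathbf u$, and it gives every parity gate the value zero.

Now consider a leaky gate $(\kappa,a)$. If it is outside $\mathcal C$, none of its sites is on, so all its inputs vanish. If it is in $\mathcal C$, all its sites are on. Then $z_v^a=0$ for $v\in\kappa$, and $\rho_\kappa^{a-1}=\rho_\kappa^a=(E\mathbf u)_\kappa$. The last quantity is zero unless $\kappa=\kappa_j$ for some $j$. In that case it equals $u_j$, which is zero because $j$ is exposed. ∎

**Lemma 4.3.** *In each round, an informed buyer of size $S$ has expected utility at most*
$$O(\chi)+o(1)+\mathrm{Adv}_{n,\Lambda,\tau}\big(O(S)+n^{O(1)}\big).$$

*Proof.* Fix a round, and let $b$ be the buyer's decision. Given $H$, the past items are independent of the current one. By Lemmas 3.1 and 3.4, we may generate the current value and label by the ideal experiment, at a cost of $o(1)$. At a further cost of $o(1)$, we may restrict to environments satisfying Lemma 4.2. Fix such an $\omega$, and let $\mathcal U=[m]\setminus\mathcal E$, so that $|\mathcal U|=\Lambda n$.

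Since $\chi\le(1-2\tau)/4$, the function
$$\vartheta_0(y)=\frac{(1-\tau)\vartheta(y)-\tau\vartheta(y+1)}{1-2\tau}$$
is a probability density on $\mathbb R/2\mathbb Z$. It satisfies $\vartheta(y)=(1-\tau)\vartheta_0(y)+\tau\vartheta_0(y+1)$. So $sG\bmod2$ is distributed as a $\mathrm{Bern}(\tau)$ bit plus an independent draw from $\vartheta_0$. The noise gates in $\mathcal U$ are not leaky, so their tests can be generated from $\mathbf u_{\mathcal U}+\mathbf e$ alone, where $\mathbf e\sim\mathrm{Bern}(\tau)^{\mathcal U}$.

Given a challenge $(H',\mathbf q)$, we simulate the round as follows. We abort if $H'$ lacks full row rank, which has probability at most $2^{-n}$.

1. Use $H'$ for the columns of $H$ in $\mathcal U$, and draw the other columns uniformly.
2. Draw $V\sim\mu$. Draw $\mathbf y\in\mathbb F_2^{\mathcal U}$ and the coordinates of $\mathbf u$ outside $\mathcal U$ uniformly.
3. Solve $H'\mathbf u_{\mathcal U}=H'\mathbf y+\mathbf q$ by Gaussian elimination. Draw all remaining wires uniformly.
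4. Generate the tests of the noise gates in $\mathcal U$ with $\mathbf y$ in place of $\mathbf u_{\mathcal U}+\mathbf e$. Generate all other tests as in the ideal experiment.
5. Draw the past items, label them using $W$, and run the buyer.

*Case 1: $\mathbf q=H'\mathbf e$.* Let $\mathbf u^*$ be $\mathbf u$ with its $\mathcal U$-coordinates replaced by $\mathbf y+\mathbf e$. Then $\mathbf u^*$ is uniform and independent of $(H,\mathbf e)$, and $\mathbf y=\mathbf u^*_{\mathcal U}+\mathbf e$. Also $H\mathbf u^*=H\mathbf u$, and the two vectors agree outside $\mathcal U$. By Lemma 4.2, the simulation has the law of the ideal experiment with hidden vector $\mathbf u^*$.

*Case 2: $\mathbf q$ is uniform.* Now $H\mathbf u$ is uniform and independent of $H$, $\mathbf y$, $V$ and the coordinates of $\mathbf u$ outside $\mathcal U$. By Lemma 4.2, the bits $u_{m+1},\dots,u_N$ remain independent and fair given $H$, $V$ and all tests other than those of the value gates.

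The value gates are not leaky, so gate $j$ reveals only $(u_j+V+sG_j)\bmod2$. Averaging (1) over a fair bit $u_j$ cancels the odd frequencies. This variable is therefore within total variation distance $2\chi^4$ of uniform, for every $V$. Replacing all $J$ of these variables by independent uniform ones costs $2J\chi^4=O(\chi)$ and makes $b$ independent of $V$. Thus $\mathbb E[(V-\bar\mu)b]=O(\chi)$ in this case.

*The distinguisher.* Suppose $\mathbb E[(V-\bar\mu)b]$ is larger by $\Delta>0$ in Case 1 than in Case 2. By averaging, we can fix all randomness other than the challenge so that the gap remains at least $\Delta$. This fixes $V$, the past items and the buyer's coins. Since $|V-\bar\mu|\le1$, the bit $b$ then distinguishes the two cases with advantage at least $\Delta$.

After this fixing, no real arithmetic remains. The digits of the past items and the prices are constants. Each bit of $W$, and each bit of a past label, is a function of at most one entry of $H$. Each bit of the current label is a function of at most one entry of $H$ and five wires. All these functions can be hard-wired as tables of constant size. Together with Gaussian elimination, they give a circuit of size $O(S)+n^{O(1)}$. ∎

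### 4.4 Regret

**Theorem 4.4.** *Let $\mu$ be a probability measure on $[0,1]$ that is not log-concave. Let $\tau\in(0,1/2)$ and $\varepsilon>0$. There is an integer $\Lambda$ such that, for all large $n$, there is a distribution $\mathcal W_n$ over integer matrices, with $n\le\ell<d\le n^{O(1)}$ and entries of magnitude $n^{O(1)}$, that has the following property. When the value is the first feature and the price is $\bar\mu$, every informed buyer of size $S$ satisfies, for every $T$,*
$$\mathbb E_{W\sim\mathcal W_n}[R_T]\ge\Big(\Gamma_\mu-\varepsilon-\mathrm{Adv}_{n,\Lambda,\tau}\big(O(S)+n^{O(1)}\big)\Big)T.$$
*In particular, under Assumption 2.4, polynomial-size buyers have expected regret at least $(\Gamma_\mu-\varepsilon-o(1))T$.*

*Proof.* Use Construction 1, and subtract the bound of Lemma 4.3 from that of Lemma 4.1. Choose $\chi$ so that the terms $O(\chi^{1/4})$ and $O(\chi)$ sum to at most $\varepsilon/2$. The $o(1)$ terms do not depend on $S$ or $T$, and they sum to at most $\varepsilon/2$ for large $n$. For the last statement, take $\tau$ from Assumption 2.4. ∎

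**Corollary 4.5.** *Under Assumption 2.4, a probability measure on $[0,1]$ is tractable if and only if it is log-concave.*

*Proof.* Proposition 2.3 gives one direction. If $\mu$ is not log-concave, it is not a point mass, so $\Gamma_\mu>0$. Apply Theorem 4.4 with $\varepsilon=\Gamma_\mu/2$. If $\mu$ were tractable, then for a large enough polynomial $T=T(n)$, a buyer of size $n^{O(1)}$ would have regret at most $\Gamma_\mu T/4$ on every mask. This contradicts the theorem. ∎

**Remark 4.6 (Dependence on $\ell$).** The algorithm of Guo et al. for general masks has time and regret polynomial in $2^\ell$. Suppose Assumption 2.4 holds for circuits of size $2^{n^a}$, for some $a>0$. Then for non-log-concave $\mu$, no buyer has both size $2^{\ell^{o(1)}}\mathrm{poly}(d,T)$ and regret $2^{\ell^{o(1)}}\mathrm{poly}(d)\,T^{1-c}$ for a constant $c>0$. This follows from the same proof with a suitable $T=2^{n^{o(1)}}$.

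**Remark 4.7 (Estimation).** For $W\sim\mathcal W_n$, Lemma 4.1 shows that the posterior mean of $V$ has mean squared error $O(\chi^{1/4})+o(1)$. Now let $\tilde V\in[0,1]$ be any polynomial-size estimator, and apply Lemma 4.3 to the buyer who buys with probability $\tilde V$. Under Assumption 2.4, $\mathrm{Cov}(V,\tilde V)\le O(\chi)+o(1)$. The mean squared error of $\tilde V$ is therefore at least $\mathrm{Var}(V)-O(\chi)-o(1)$, which is nearly that of ignoring the label.

## 5 Conclusion

Under LPN, log-concavity is exactly the condition on i.i.d. features that permits efficient no-regret learning against SimHash masks. For every other marginal, a label can nearly determine the item's value and still be almost useless to an efficient buyer who knows the mask.

The result is asymptotic, and the degrees of its polynomials depend on $\mu$, $\varepsilon$ and $\tau$. The masks are also specially designed. It remains open which marginals are tractable when the rows of $W$ are independent Gaussian vectors, and whether LPN can be replaced by the existence of one-way functions.

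## References

- Ajtai, M. Secure computation with information leaking to an adversary. *STOC*, 2011.
- Applebaum, B., Ishai, Y., and Kushilevitz, E. Cryptography with constant input locality. *J. Cryptology*, 2009.
- Barbier, J., Krzakala, F., Macris, N., Miolane, L., and Zdeborová, L. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.
- Blum, A., Furst, M., Kearns, M., and Lipton, R. Cryptographic primitives based on hard learning problems. *CRYPTO*, 1993.
- Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.
- Borell, C. Convex measures on locally convex spaces. *Arkiv för Matematik*, 1974.
- Bruna, J. and Han, J. Posterior sampling with denoising oracles via tilted transport. arXiv:2407.00745, 2024.
- Bruna, J., Regev, O., Song, M. J., and Tang, Y. Continuous LWE. *STOC*, 2021.
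- Charikar, M. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.
- Dennis, E., Kitaev, A., Landahl, A., and Preskill, J. Topological quantum memory. *J. Math. Phys.*, 2002.
- Dyer, M., Frieze, A., and Kannan, R. A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM*, 1991.
- Epasto, A., et al. Clustering for private interest-based advertising. *KDD*, 2021.
- Esseen, C.-G. On mean central limit theorems. *Kungl. Tekn. Högsk. Handl. Stockholm*, 1958.
- Fischer, J.-B. and Stern, J. An efficient pseudo-random generator provably as secure as syndrome decoding. *EUROCRYPT*, 1996.
- Guo, W., Jordan, M. I., and Vitercik, E. No-regret learning in partially-informed auctions. *ICML*, 2022. arXiv:2202.10606.
- Gupta, S., Jalal, A., Parulekar, A., Price, E., and Xun, Z. Diffusion posterior sampling is computationally intractable. arXiv:2402.12727, 2024.
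- Ishai, Y., Sahai, A., and Wagner, D. Private circuits: securing hardware against probing attacks. *CRYPTO*, 2003.
- Kovalev, A. and Pryadko, L. Fault tolerance of quantum low-density parity check codes with sublinear distance scaling. *Phys. Rev. A*, 2013.
- Lovász, L. and Vempala, S. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*, 2006.
- Lovász, L. and Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

## A Proofs for Section 2

*Proof of Proposition 2.3.* We use the explore-then-commit algorithm of Guo et al. Their analysis treats conditional expectations as unnormalized integrals, so we give a version that averages over labels instead. The case of a point mass is trivial.

*Regret.* This part holds for every $\mu$. Buy for $t'=\lceil\sqrt{Td\ell}\rceil$ rounds; we may assume $t'<T$. Use linear programming to find a matrix $\hat W$ consistent with the observed labels. With probability $1-\delta$, every homogeneous halfspace consistent with $t'$ samples has error $O((d\log(2t')+\log(1/\delta))/t')$ (Blumer et al., 1989). By a union bound over rows, with probability $1-1/T$,
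$$\gamma:=\Pr[h_{\hat W}(\mathbf x)\ne h_W(\mathbf x)]=\tilde O(d\ell/t').$$

The laws of $(\mathbf x,h_W(\mathbf x))$ and $(\mathbf x,h_{\hat W}(\mathbf x))$ are within total variation distance $\gamma$. For every price function and decision rule, the expected utilities in the two models thus differ by at most $2\gamma$. Playing the optimal rule for $\hat W$ therefore loses at most $4\gamma$ per round. The regret is at most $t'+\tilde O(Td\ell/t')=\tilde O(\sqrt{Td\ell})$.

*Precision.* Let $\mu$ be log-concave and let $\mathbf w$ be a unit vector. Then $\mathbf w\cdot\mathbf x$ is log-concave with variance $\mathrm{Var}(\mu)$, so its density is at most $\mathrm{Var}(\mu)^{-1/2}$ (Lovász and Vempala, 2007). Truncating features to $O(\log(2d\ell T))$ digits therefore changes the label under any fixed matrix with probability at most $T^{-2}$. We run the linear program on the truncated items and apply the generalization bound to their distribution. This adds $O(1)$ to the regret.

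*Integration.* Write the density of $\mu$ as proportional to $e^{-\Phi}$, where $\Phi$ is convex and $\inf\Phi=0$. For an integer $K$, the function $\varphi=(1-\Phi/K)^+$ is concave on its support and satisfies $|\varphi^K-e^{-\Phi}|\le1/K$.

Approximate the planar convex region under $\varphi$ by a rational polygon. This gives a function $\tilde\varphi$ with values in $[0,1]$ and description length $\mathrm{poly}(K)$, concave and piecewise linear on its support, with $\|\varphi-\tilde\varphi\|_1\le K^{-2}$. The measure $\tilde\mu$ with density proportional to $\tilde\varphi^K$ is then within total variation distance $O(1/K)$ of $\mu$. Take $K$ to be a large constant times $dT$. Replacing $\mu$ by $\tilde\mu$ in the estimated model costs $O(1/T)$ per round.

The measure $\tilde\mu^{\otimes d}$ is the $\mathbf x$-marginal of the uniform distribution on the rational polytope
$$\{(\mathbf x,\mathbf y):x_i\in\mathrm{supp}\,\tilde\varphi,\ \ 0\le y_{ij}\le\tilde\varphi(x_i)\ \text{ for }i\le d,\ j\le K\}.$$
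A label adds linear constraints, and weighting by $v^*$ adds a coordinate $0\le y_0\le v^*(\mathbf x)$. For every label of positive probability, the conditional mean of $v^*$ is thus a ratio of two volumes of rational polytopes. On the other labels, the buyer may decide arbitrarily.

The volume of a rational polytope can be approximated to relative error $1/T$, with failure probability $1/T$, in randomized time polynomial in $T$ and its description length (Dyer et al., 1991). Comparing the resulting estimate with the first $O(\log T)$ digits of the price loses a further $O(1/T)$ per round. ∎

## B Proofs for Section 3

*Proof of Lemma 3.1.* Since $\mu$ is not a point mass, $\bar\mu>0$ and $\mathrm{Var}(\mu)>0$. Put $K=P^{12}$. Keep each $\mu$-variable as a feature, with $V$ first. Using fresh features, replace each Gaussian variable by
$$\frac1{\sqrt{2K\,\mathrm{Var}(\mu)}}\sum_{i=1}^K(x_i-x_i'),$$
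and replace the constant $1$ by $\frac1{K\bar\mu}\sum_{i=1}^Kx_i''$. The number of features satisfies $P^{12}<d=O(P^{13})$, and every form is now homogeneous. Round its coefficients to multiples of $1/(dP^4)$, and let $\tilde L$ denote the form obtained from $L$. Multiplying by $dP^4$ gives the integer rows of $W$.

By the mean central limit theorem (Esseen, 1958), a standardized sum of $K$ bounded i.i.d. variables can be coupled with a standard Gaussian at expected distance $O(K^{-1/2})$. Use these couplings independently for all Gaussian variables. The substitute for $1$ also has expected error $O(K^{-1/2})$. Hence
$$\mathbb E|\tilde L-L|=O(P^2K^{-1/2})+P^{-4}=O(P^{-4}).$$

The Gaussian coefficient of $L$ bounds its density by $1$. The tests of $L$ and $\tilde L$ can differ only if $|L|\le P^{-2}$ or $|\tilde L-L|\ge P^{-2}$, and each of these events has probability $O(P^{-2})$. A union bound over the at most $P$ tests shows that the two labels agree with probability $1-O(1/P)$. The coupling leaves $V$ unchanged. ∎
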